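\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{\it Theorem}
\newtheorem{proposition}{\it Proposition}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Fbar}{\overline{\mathcal F}}
\newcommand{\Ar}{\mathcal A_r}
\newcommand{\Br}{\mathcal B_r}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{{\rm E}}

\title{Functional Peaks-over-threshold Limits\\ by Continuous Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized $r$-Pareto processes are used to model random functions whose risk, measured by a functional $r$, exceeds a high threshold. Their use rests on a limit theorem of de Fondeville and Davison. We give a short proof of this theorem, in which one conditioning and one continuous map deal with all three tail regimes, without bracketing inequalities or monotonicity of $r$. The printed statement omits a boundary condition, and an example shows that it can fail as a result. For monotone $r$ we prove that the condition is automatic when the limiting paths are strictly positive, which covers every real-valued limit in the Gumbel and Weibull regimes. In the Fr\'echet regime it is also automatic for the usual risk functionals, and otherwise it is exactly what is needed if the choice of centring is to be immaterial.
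\end{abstract}

{\small\noindent\textit{Key words}: Continuous mapping theorem; Functional regular variation; Peaks-over-threshold analysis; $r$-Pareto process; Risk functional}

\section{Introduction}

Statistical extrapolation to rare events relies on limit theorems that single out a small class of tail models. For a scalar variable, the excesses over a rising threshold lead to the generalized Pareto distribution \citep{BdH,Pickands}, which is the basis of peaks-over-threshold analysis \citep{DS}. For a random function there are many ways to be large, and each calls for a corresponding limit.

\citet{FdH} obtained the limit when an exceedance occurs somewhere in the domain. \citet{DR} allowed exceedances of a homogeneous functional of a heavy-tailed process, and \citet{EFO} found the tails of aggregated data in the Weibull, Gumbel and Fr\'echet regimes. Theorem~1 of \citet{FD} covers all three regimes and non-homogeneous risk functionals, and identifies the limit as a generalized $r$-Pareto process. The only proof that we know is theirs; the review by \citet{DLO} refers to them for the details. Following \citet{EFO}, they trap the rescaled process between two perturbations of a truncated process and use monotonicity to transfer these bounds to the risk. This is done for a positive tail index and a particular normalization, and the changes for the other regimes are then indicated.

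The present paper replaces this by a direct argument. We first condition on the standardized process having norm above a small constant. This loses no exceedances and turns regular variation into ordinary weak convergence, after which the theorem follows from the continuous mapping theorem. Allowing paths to take the value $-\infty$ lets the same map serve for every tail index. The tools are standard: conditioning on the norm is taken from \citet[Theorem~3.2]{FdH}, and the principle of restricting a measure and then mapping it can be found in \citet[Theorems~2.1 and~2.3]{LRR}.

The printed statement needs two corrections. The limit must be defined with the same threshold $u$ as the conditioning event, rather than with threshold zero, and it must put no mass on the boundary of the set of exceedances. The second requirement is used tacitly in the original proof, and without it the statement is false. We therefore also determine when it holds and what happens when it does not.

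Section~\ref{sec:theory} gives the assumptions and the theorem, Section~\ref{sec:boundary} examines the boundary condition, and Section~\ref{sec:discussion} contains a brief discussion. All proofs are in the Appendix. References to numbered items in \citet{FD} follow the arXiv version.

\section{Functional $r$-exceedances}\label{sec:theory}

\subsection{Notation and assumptions}\label{sec:assumptions}

Write $\F$ for the continuous real functions on a compact set $S\subset\RR^D$, with the supremum norm $\|\cdot\|$, and $\F_+$ for its non-negative elements other than zero. Operations on functions are pointwise. Fix a tail index $\xi\in\RR$ and put
\[
h(v)=\begin{cases}(v^\xi-1)/\xi,&\xi\neq0,\\ \log v,&\xi=0,\end{cases}\qquad v>0,
\]
with $h(0)=-1/\xi$ if $\xi>0$ and $h(0)=-\infty$ otherwise. Given a process $X$ with paths in $\F$ and functions $a_n>0$ and $b_n$ in $\F$, the standardized process is
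\[
Y_n=\begin{cases}\{1+\xi(X-b_n)/a_n\}_+^{1/\xi},&\xi\neq0,\\ \exp\{(X-b_n)/a_n\},&\xi=0;\end{cases}
\]
for $\xi<0$ it is understood, as in \citet{FD}, that $Y_n$ is finite.

We take over their assumptions. The first is generalized regular variation, $X\in{\rm GRV}(\xi,a_n,b_n,\Lambda)$, which means that
\begin{align}
n\Pr\{Y_n(s)>v\}&\to1/v,\qquad s\in S,\ v>0,\label{eq:margins}\\
n\Pr(Y_n\in B)&\to\Lambda(B),\label{eq:grv}
\end{align}
for every Borel set $B\subset\F_+$ that is bounded away from zero and has $\Lambda(\partial B)=0$. Here $\Lambda$ is a non-zero measure on $\F_+$, finite on sets bounded away from zero, with $\Lambda(tB)=t^{-1}\Lambda(B)$ for $t>0$. If $\xi>0$, then $X$ is also assumed to be bounded below by a constant $b_0$.

The risk functional $r:\F\to\RR$ is continuous, and for some strictly positive $A\in\F$,
\begin{equation}\label{eq:scale}
A_n=a_n/r(a_n)\to A\quad\text{uniformly on }S.
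\end{equation}
This is their (8) and (10), with their convention $\alpha=1$. Their condition (9) is
\begin{equation}\label{eq:bottom}
\begin{cases}
r(-A/\xi)<0,&\xi>0,\\
r(x)\to-\infty\ \text{ as }\max_{s\in S}x(s)\to-\infty,&\xi\leq0.
\end{cases}
\end{equation}
They also take $r$ to be monotone, that is, non-decreasing; we assume this only where stated. Finally, let
\[
Z_n=\frac{X-b_n}{r(a_n)},\qquad
\lfloor x\rfloor=\begin{cases}\max(x,-A/\xi),&\xi>0,\\ x,&\xi\leq0.\end{cases}
\]

\subsection{Generalized $r$-Pareto processes}

If $\xi\leq0$, then $Ah(y)$ equals $-\infty$ at the zeros of $y$. We therefore work in the space $\Fbar$ of continuous functions from $S$ to $[-\infty,\infty)$, with metric $\|e^x-e^{x'}\|$. It contains $\F$, with its usual topology, as an open subset, so for laws carried by $\F$ weak convergence means the same in both spaces.

Fix a threshold $u\geq0$, let $\C$ be the closure in $\Fbar$ of $\{x\in\F:r(x)\geq u\}$, and let $\partial\C$ be its boundary in $\Fbar$. As $r$ is continuous, a function $x\in\F$ lies in $\C$ if and only if $r(x)\geq u$. Put
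\[
\Ar=\{y\in\F_+:Ah(y)\in\C\},\qquad \Br=\{y\in\F_+:Ah(y)\in\partial\C\}\subset\Ar .
\]

\begin{definition}
The functional $r$ is valid at level $u$ if $0<\Lambda(\Ar)<\infty$. The generalized $r$-Pareto process with tail index $\xi$, scale function $A$, location zero and measure $\Lambda$ is then $P=Ah(Y_r)$, where $Y_r$ has law $\Lambda(\,\cdot\cap\Ar)/\Lambda(\Ar)$.
\end{definition}

When $u=0$ and $P$ is real-valued, this is the limit in \citet{FD}, who regard models taking the value $-\infty$ as improper. The process $P$ is always real-valued if $\xi>0$, and for $\xi\leq0$ it is so precisely when $Y_r$ is almost surely strictly positive.

\subsection{Convergence}

\begin{theorem}\label{th:main}
Under the assumptions of Section~\ref{sec:assumptions}, let $r$ be valid at level $u\geq0$ and suppose that $\Lambda(\Br)=0$. Then, as $n\to\infty$,
\begin{equation}\label{eq:rate}
n\Pr\{r(Z_n)\geq u\}\to\Lambda(\Ar)
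\end{equation}
and
\begin{equation}\label{eq:limit}
\Pr\left[\left.\left\lfloor\frac{X-b_n}{r(a_n)}\right\rfloor\in\cdot\ \right|\ r\left\{\frac{X-b_n}{r(a_n)}\right\}\geq u\right]\to\Pr(P\in\cdot\,)
\end{equation}
weakly in $\Fbar$, and hence weakly in $\F$ if $P$ is real-valued.
\end{theorem}

The reason is that $Z_n$ is a fixed continuous function of $Y_n$ and of two quantities that converge to constants. One of these is $A_n$. The other is the part of $(X-b_n)/a_n$ that is cut off in forming $Y_n$, and it is present only if $\xi>0$. Its negligibility is a uniform version of a classical property of the Fr\'echet domain of attraction \citep[Section~1.2]{dHF}.

\begin{lemma}\label{lem:endpoint}
If $\xi>0$ and $c_n=b_n-a_n/\xi$, then $d_n=\|(c_n-b_0)/a_n\|\to0$.
\end{lemma}

For the usual normalization, in which $c_n=0$ and $\min_s a_n(s)\to\infty$, there is nothing to prove. The lemma is needed only because we treat every admissible $a_n$ and $b_n$.

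\section{The boundary condition}\label{sec:boundary}

\subsection{Sufficient conditions}

In most settings the condition $\Lambda(\Br)=0$ follows from the other assumptions.

\begin{proposition}\label{prop:auto}
Under the assumptions of Section~\ref{sec:assumptions}, let $r$ be valid at level $u\geq0$. Then $\Lambda(\Br)=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $r$ is monotone and $Y_r$ is almost surely strictly positive;
\item[(b)] $\xi>0$, $r$ is monotone, and for some $\kappa>0$ we have $r(tx)=t^\kappa r(x)$ for all $t>0$ and $x\in\F$;
\item[(c)] $\xi>0$ and $r$ is convex.
\end{enumerate}
\end{proposition}

In the setting of \citet{FD}, $r$ is monotone and $P$ is real-valued. Case (a) therefore yields their theorem with no added hypothesis whenever $\xi\leq0$, and also when $\xi>0$ and the limiting paths are strictly positive, as in the Brown--Resnick model. For $\xi>0$, cases (b) and (c) cover integrals, point evaluations, maxima and minima for every $\Lambda$, including the extremal-$t$ model.

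\subsection{Limitations when paths have zeros}

Two examples show that the printed statement cannot hold without qualification. In both, $S=[0,1]$, $u=0$ and $A=1$. Let $R$ be unit Pareto and, independently, let $W$ be chosen with equal probabilities from the three functions $1$, $2s$ and $2(1-s)$, so that $\E\{W(s)\}=1$. Any sequence with $\|Y_n-RW/n\|\leq1/n$ satisfies \eqref{eq:margins} and \eqref{eq:grv}, with
\[
\Lambda(B)=\int_0^\infty\Pr(vW\in B)\,v^{-2}\,{\rm d}v .
\]
In both examples $\Ar=\{y\in\F_+:y(0)\geq1\}$. This set has measure one, of which $2/3$ is carried by multiples of $1-s$.

First take $\xi=1$, $X=RW-1$, $a_n=b_n=n$ and
\[
r(x)=\min\{x(0),\,x(1)+1\}.
\]
Then $Y_n=(RW-1)_+/n$, $r(a_n)=n$ and $r(-1)=-1$, and $r$ is continuous, monotone and valid, so every hypothesis of the printed theorem holds. The event $r(Z_n)\geq0$ requires $X(0)\geq n$ and $X(1)\geq0$. It thus forces $W\equiv1$, and then $Z_n(1)=Z_n(0)\geq0$. However $\Pr\{P(1)=-1\}=2/3$, so \eqref{eq:limit} is false. The boundary of $\Ar$ in $\F_+$ is null here, so requiring only this would not repair the statement.

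Next take $\xi=0$, $X=\log(1+RW)$, $a_n=1$, $b_n=\log n$ and $r(x)=x(0)$. Now $\Br=\{y\in\F_+:y(0)=1\}$ is null and Theorem~\ref{th:main} applies, but $\Pr\{P(1)=-\infty\}=2/3$, so the conditional laws have no limit in $\F$. For $\xi\leq0$, therefore, paths with zeros cannot simply be dropped from $\Ar$.

The failure in the first example disappears if $b_n$ is replaced by $n-1$. The next result shows that this is typical of the cases left open by Proposition~\ref{prop:auto}. Call a sequence $b_n$ admissible if it satisfies \eqref{eq:margins} and \eqref{eq:grv} for the given $X$, $a_n$ and $\Lambda$.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Section~\ref{sec:assumptions}, let $\xi>0$ and let $r$ be monotone and valid at level $u\geq0$. There are positive numbers $\varepsilon_n\to0$ such that both sequences $b_n\pm\varepsilon_nr(a_n)$ are admissible, and
\begin{enumerate}
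\item[(a)] with $b_n-\varepsilon_nr(a_n)$ in place of $b_n$, \eqref{eq:rate} and \eqref{eq:limit} hold;
\item[(b)] with $b_n+\varepsilon_nr(a_n)$ in place of $b_n$, they hold with $\Ar$ replaced by $\Ar\setminus\Br$, provided in the case of \eqref{eq:limit} that this set has positive measure.
\end{enumerate}
\end{proposition}

Thus for $\xi>0$ and monotone $r$ the conclusions of Theorem~\ref{th:main} always hold for some admissible centring, and they hold for every admissible centring if and only if $\Lambda(\Br)=0$.

\section{Discussion}\label{sec:discussion}

The proof separates the roles of the assumptions. Condition \eqref{eq:bottom} keeps the exceedances away from the origin on the standardized scale, and the lower bound on $X$ makes the truncation in $Y_n$ harmless. Monotonicity is merely one way to obtain a null boundary. The scalar $r(a_n)$ enters only through \eqref{eq:scale}, so the same argument, with $A_n=A=1$, applies to exceedances of $r\{(X-b_n)/a_n\}$. For linear $r$ the conditioning event in \eqref{eq:limit} is $r(X)\geq r(b_n)+ur(a_n)$, which gives the convergence statement in Theorem~2 of \citet{FD} under the conditions above. Like the original result, ours requires a constant tail index and a limit measure on continuous functions.

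\appendix

\section{Proofs}

\subsection{Preliminaries}

We write $\Rightarrow$ for convergence in distribution and use the continuous mapping theorem in the following form \citep[Sections~2 and~3]{Bill}. In separable metric spaces, if $U_n\Rightarrow U$, if $V_n$ tends in probability to a constant $v$, and if $g$ is measurable and almost surely continuous at $(U,v)$, then $g(U_n,V_n)\Rightarrow g(U,v)$.

A Borel set $B\subset\F_+$ that meets each ray $\{ty:t>0\}$ at most once is $\Lambda$-null. Indeed, the uncountably many sets $tB$ are disjoint and have measures $\Lambda(B)/t$, while $\Lambda$ is $\sigma$-finite. In particular spheres are null. Hence for each $\delta>0$, applying \eqref{eq:grv} to subsets of $\{\|y\|>\delta\}$ gives
\begin{equation}\label{eq:norm}
n\Pr(\|Y_n\|>\delta)\to\Lambda(\|y\|>\delta)\in(0,\infty),\qquad
\big(Y_n\ \big|\ \|Y_n\|>\delta\big)\Rightarrow Y,
\end{equation}
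where $Y$ has the law $\Lambda$ restricted to $\{\|y\|>\delta\}$ and normalized.

\subsection{Theorem \ref{th:main}}

For $a>0$, $y\geq0$ and $w$ in $\F$, put $\Phi(a,y,w)=a\{h(y)-w\}$. This is a continuous map into $\Fbar$, because the scalar function $\exp[a\{h(y)-w\}]$ is uniformly continuous on compact subsets of $(0,\infty)\times[0,\infty)\times\RR$. By the definition of $Y_n$,
\begin{equation}\label{eq:identity}
Z_n=\Phi(A_n,Y_n,E_n),
\end{equation}
where $E_n=0$ if $\xi\leq0$ and $E_n=(c_n-X)_+/a_n$ if $\xi>0$. In the latter case $\|E_n\|\leq d_n$, so by Lemma~\ref{lem:endpoint}, $\|E_n\|$ is always bounded by constants tending to zero.

Condition \eqref{eq:bottom} implies that $\Phi(A,0,0)$, which is $-A/\xi$ or the constant $-\infty$, lies outside the closed set $\C$. By continuity there is a $\delta>0$ such that $\Phi(a,y,w)\notin\C$ whenever $\|a-A\|$, $\|y\|$ and $\|w\|$ are all at most $\delta$. Thus $\Ar\subset\{\|y\|>\delta\}$, and for large $n$ the event $Z_n\in\C$ implies $\|Y_n\|>\delta$.

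Given $\|Y_n\|>\delta$, we have $Z_n\Rightarrow Z=Ah(Y)$, by \eqref{eq:scale}, \eqref{eq:norm}, \eqref{eq:identity} and the continuous mapping theorem. Let $f$ be bounded and continuous on $\Fbar$. The bounded function $g(x)=f(\lfloor x\rfloor)1_{\C}(x)$ is continuous off $\partial\C$, and so almost surely at $Z$, because $\Lambda(\Br)=0$. As $\lfloor Z\rfloor=Z$, for large $n$ we obtain
\begin{align}
n\E\big[f(\lfloor Z_n\rfloor)1\{r(Z_n)\geq u\}\big]
&=n\Pr(\|Y_n\|>\delta)\,\E\big\{g(Z_n)\ \big|\ \|Y_n\|>\delta\big\}\nonumber\\
&\to\Lambda(\|y\|>\delta)\,\E\{g(Z)\}=\int_{\Ar}f\{Ah(y)\}\,\Lambda({\rm d}y).\label{eq:final}
\end{align}
The case $f=1$ is \eqref{eq:rate}, and dividing \eqref{eq:final} by \eqref{eq:rate} gives \eqref{eq:limit}.\hfill$\Box$

\subsection{Lemma \ref{lem:endpoint}}

We use convergence of types \citep[Proposition~0.2]{Resnick}. If distribution functions $G_n$ satisfy $G_n(\alpha_nx+\beta_n)\to G(x)$ and $G_n(\alpha_n'x+\beta_n')\to G(\gamma x)$ for all $x$, where $\alpha_n,\alpha_n',\gamma>0$ and $G$ is a continuous distribution function, then $\alpha_n'/\alpha_n\to\gamma$ and $(\beta_n'-\beta_n)/\alpha_n\to0$.

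Let $v>0$. The set $\{y:y(s)=v\}$ is null, so if $s_n\to s$, then \eqref{eq:norm} with $\delta=v$ shows that $n\Pr\{Y_n(s_n)>v\}\to\Lambda\{y(s)>v\}$. This limit is the same as for the constant sequence $s$. As $S$ is compact, \eqref{eq:margins} therefore holds uniformly in $s$.

Now take any points $s_n\in S$, let $F_n$ be the distribution function of $X(s_n)$, and put $m=\lceil n/2\rceil$. For $x>0$, the event $X(s)>c_n(s)+a_n(s)x/\xi$ is the event $Y_n(s)>x^{1/\xi}$. Hence, with $G(x)=\exp(-x^{-1/\xi})$ for $x>0$ and $G(x)=0$ otherwise,
\begin{align*}
F_n^n\{c_n(s_n)+a_n(s_n)x/\xi\}&\to G(x),\\
F_n^n\{c_m(s_n)+a_m(s_n)x/\xi\}&\to G(x)^2=G(2^{-\xi}x).
\end{align*}
Convergence of types gives $a_m/a_n\to2^{-\xi}$ and $(c_m-c_n)/a_n\to0$ along $s_n$, and so uniformly on $S$. For fixed $\rho\in(2^{-\xi},1)$ and large $n$, it follows that
\[
d_n\leq\|a_m/a_n\|\,d_m+\|(c_n-c_m)/a_n\|\leq\rho\,d_m+o(1).
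\]
By induction $d_n$ is bounded, and then $\limsup d_n\leq\rho\limsup d_n$, so $d_n\to0$.\hfill$\Box$

\subsection{Proposition \ref{prop:auto}}

Let $y\in\Br$. In case (a) we may suppose that $y$ is strictly positive, since the rest of $\Br$ is null. Then $x=Ah(y)$ lies in $\F$ and $r(x)\geq u$. For $t>1$ put
\[
x_t=Ah(ty)=t^\xi x+Ah(t).
\]
It suffices to show that $x_t$ is interior to $\C$, for then each ray contains at most one such $y$.

For monotone $r$, any function in $\F$ that is everywhere strictly greater than a member of $\C\cap\F$ is interior to $\C$, because $S$ is compact. In case (a), $x_t>x$. In case (b), $x_t>t^\xi x$ and $r(t^\xi x)=t^{\kappa\xi}r(x)\geq u$. In case (c), $x=t^{-\xi}x_t+(1-t^{-\xi})(-A/\xi)$, so convexity and \eqref{eq:bottom} give $u\leq r(x)<t^{-\xi}r(x_t)$, whence $r(x_t)>u$.\hfill$\Box$

\subsection{Proposition \ref{prop:sharp}}

The proof of Theorem~\ref{th:main} shows, without using $\Lambda(\Br)=0$, that $Z_n\Rightarrow Z$ in $\F$ given $\|Y_n\|>\delta$. By Skorokhod's representation theorem \citep[Theorem~6.7]{Bill}, there are random functions $\tilde Z_n$ with these conditional laws that converge almost surely to a copy $\tilde Z$ of $Z$. Choose positive $\varepsilon_n\to0$ such that $\Pr(\|\tilde Z_n-\tilde Z\|\geq\varepsilon_n)\to0$. With probability tending to one we then have
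\[
\tilde Z_n-\varepsilon_n<\tilde Z<\tilde Z_n+\varepsilon_n\quad\text{on }S.
\]
On this event, monotonicity shows that $\tilde Z\in\C$ implies $\tilde Z_n+\varepsilon_n\in\C$, and that $\tilde Z_n-\varepsilon_n\in\C$ implies that $\tilde Z$ lies in the interior $\C^\circ$. Almost surely the converse implications hold for all large $n$, since $\tilde Z_n\pm\varepsilon_n\to\tilde Z$, $\C$ is closed and $\C^\circ$ is open. Thus
\[
1_{\C}(\tilde Z_n+\varepsilon_n)\to1_{\C}(\tilde Z),\qquad
1_{\C}(\tilde Z_n-\varepsilon_n)\to1_{\C^\circ}(\tilde Z)
\]
in probability.

Replacing $b_n$ by $b_n\mp\varepsilon_nr(a_n)$ turns $Z_n$ into $Z_n\pm\varepsilon_n=\Phi(A_n,Y_n,E_n\mp\varepsilon_n/A_n)$, and for large $n$ this too can lie in $\C$ only if $\|Y_n\|>\delta$. Bounded convergence now yields \eqref{eq:final}, with the integral taken over $\Ar$ for $Z_n+\varepsilon_n$ and over $\Ar\setminus\Br$ for $Z_n-\varepsilon_n$. This proves (a) and (b).

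It remains to check admissibility. For either new centring, the standardized process $Y_n'$ satisfies $\|(Y_n')^\xi-Y_n^\xi\|\leq\xi\varepsilon_n\|1/A_n\|\to0$, so \eqref{eq:margins} is preserved. Moreover, for any $\eta>0$ and large $n$, the event $\|Y_n'\|>2\eta$ implies $\|Y_n\|>\eta$, and given the latter event $Y_n'$ has the same weak limit as $Y_n$. Hence \eqref{eq:grv} for $Y_n'$ follows from \eqref{eq:norm}.\hfill$\Box$

\end{document}
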